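# SUBDIFFERENTIAL CALCULUS WITH A PRESCRIBED REMAINDER AND ASPLUND SPACES OF FRACTIONAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet subdifferential obeys the fuzzy sum rule exactly on Asplund spaces. We prove the counterpart of this theorem for every order $1<p<2$. The sum rule holds for subgradients with remainder $o(\|h\|^p)$ if and only if every equivalent norm is differentiable with such a remainder at one point. This happens if and only if the space has an equivalent $p$-uniformly smooth norm and no equivalent $p$-rough norm. Like the Asplund property, the condition is separably determined and does not pass to ultrapowers.

We also treat remainders $O(\omega(\|h\|))$, where $\omega(t)=o(t)$ is nondecreasing and $\omega(t)/t^2$ is nonincreasing. Here the sum rule holds if and only if some equivalent norm has modulus of smoothness $O(\omega)$. Finally, on a non-superreflexive space no rate of differentiability can be prescribed at all. The proofs rest on obstacle problems whose solutions are convex.

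## 1. Prologue: one good point is enough

A Fréchet subgradient comes with a remainder $o(\|h\|)$ about which nothing is known in advance. In the primal description of subdifferentiability in [Fabian-Ioffe15, Proposition 2.2], this remainder appears as an unspecified sequence $\delta$ of radii. The rich families of that paper serve all such sequences at once. They lead to the fuzzy sum rule in Asplund spaces, first proved in [Fabian89], but do not tell which sequences are needed. We ask which remainders can be prescribed without losing the calculus.

Throughout, $X$ is a nonzero real Banach space, $B(x,r)$ is a closed ball, and $B_X=B(0,1)$. A *gauge* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t\to0$ as $t\downarrow0$ and $\omega(t)/t^2$ is nonincreasing. Thus $\omega(\lambda t)\le\lambda^2\omega(t)$ for $\lambda\ge1$, and $t^2=O(\omega(t))$. The main examples are $t^p$ with $1<p\le2$. The symbols $O$ and $o$ always refer to $t\downarrow0$.

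**Definition 1.1.** Let $\mathcal K$ be one of the classes $O(\omega)$, $o(\omega)$, and let $f:X\to(-\infty,+\infty]$ be finite at $x$. We write $x^*\in\partial_{\mathcal K}f(x)$ if, for some $r\in\mathcal K$ and all small $h\ne0$,
$$f(x+h)\ge f(x)+\langle x^*,h\rangle-r(\|h\|).$$
The class $o(t)$ gives the Fréchet subdifferential $\partial_F$.

We say that $\partial_{\mathcal K}$ *obeys the fuzzy sum rule* on $X$ if the following holds. Let $f_1,f_2$ be lower semicontinuous (lsc), let $f_2$ be Lipschitz near $x$, let $x^*\in\partial_F(f_1+f_2)(x)$, and let $\varepsilon>0$. Then there are $x_i\in X$ and $x_i^*\in\partial_{\mathcal K}f_i(x_i)$, $i=1,2$, with
$$\|x_i-x\|<\varepsilon,\qquad |f_i(x_i)-f_i(x)|<\varepsilon,\qquad\|x_1^*+x_2^*-x^*\|<\varepsilon .$$

For $g:X\to\mathbb R$ put
$$D_hg(x)=g(x+h)+g(x-h)-2g(x),\qquad \rho_g(x,t)=\sup_{\|h\|\le t}D_hg(x).$$
Suppose $g$ is convex and continuous. Then $\rho_g(x,t)/t$ is nondecreasing in $t$, and adding a convex function to $g$ does not decrease $\rho_g$. For each $a$ in the convex subdifferential $\partial g(x)$,
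$$0\le g(x+h)-g(x)-\langle a,h\rangle\le\rho_g(x,\|h\|).\tag{1.1}$$
Hence $\partial_{\mathcal K}(-g)(x)\neq\emptyset$ if and only if $\rho_g(x,\cdot)\in\mathcal K$.

We begin with the simplest form of our method. If every convex function is smooth somewhere, with a fixed remainder, then one convex function is smooth everywhere, with the same remainder.

**Proposition 1.2.** *Let $\tau>0$ and $r:[0,\tau]\to[0,\infty)$, with $r(0)=0$. Assume that every convex $1$-Lipschitz function $f$ on $X$ has a point $y\in B_X$ with $\rho_f(y,\cdot)\le r$ on $[0,\tau]$. Then there is an even convex $1$-Lipschitz function $g$ such that, for all $x\in X$,*
$$\|x\|\le g(x)\le\|x\|+2\quad\text{and}\quad\rho_g(x,\cdot)\le r\ \text{ on }[0,\tau].$$

*Proof.* Let $\mathcal F$ be the set of even convex $1$-Lipschitz functions $f$ for which $f-\|\cdot\|$ is nonnegative and bounded. It is complete in the uniform metric. Put
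$$Tf(x)=\tfrac12\sup\{f(x+h)+f(x-h)-r(t):\ \|h\|\le t\le\tau\}.$$
Then $f\le Tf\le f+\tau$. For $0<\gamma<1$ the map $f\mapsto\max\{\|\cdot\|,\gamma Tf\}$ is a contraction of $\mathcal F$ into itself. Let $g_\gamma$ be its fixed point, and let $y\in B_X$ be the point which the assumption provides for $g_\gamma$.

We have $Tg_\gamma(y)=g_\gamma(y)$, so $g_\gamma(y)=\max\{\|y\|,\gamma g_\gamma(y)\}$. This forces $g_\gamma(y)=\|y\|\le1$, and therefore $g_\gamma\le\|\cdot\|+2$. Let $g$ be a pointwise cluster point of $g_\gamma$ as $\gamma\uparrow1$. From $g_\gamma\ge\gamma Tg_\gamma$ we get $g\ge Tg$, which is the required estimate. □

Call $X$ *$\omega$-smoothable* if it has an equivalent norm $N$ with $\sup_{\|x\|=1}\rho_N(x,t)=O(\omega(t))$. For $\omega(t)=t^p$ we say *$p$-smoothable*. Call an equivalent norm $N$ *$p$-rough* if there are $c,\tau>0$ such that
$$\rho_N(x,t)\ge ct^p\qquad\text{whenever }\|x\|=1,\ 0<t\le\tau .$$
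None of these notions changes when $\|\cdot\|$ is replaced by an equivalent norm.

Proposition 1.2 will show that, for a gauge $\omega$, the subdifferential $\partial_{O(\omega)}$ obeys the fuzzy sum rule exactly on $\omega$-smoothable spaces (Theorem 5.1).

Our main result, Theorem 5.2, concerns $o(t^p)$ with $1<p<2$. The sum rule for this class holds exactly on the $p$-smoothable spaces that have no $p$-rough norm. No fixed remainder is available here, and such a space need not have a norm with modulus of smoothness $o(t^p)$. The proof for $p=1$ reduces the problem to a separable subspace and uses a Fréchet smooth norm there. We know no corresponding renorming theorem for $p>1$. Instead, a second obstacle problem turns a badly subdifferentiable lsc function directly into a rough *convex* function.

**Earlier work.** For $p=1$, the statement of Theorem 5.2 is the theorem of [Fabian89] combined with the characterization of Asplund spaces by the absence of rough norms; see [Leach-Whitfield72] and [Deville-Godefroy-Zizler93, Chapter I]. The sufficiency of a smooth norm in Theorem 5.1 is essentially due to [Borwein-Preiss87].

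Points with quadratic remainder were studied in [Fabian85]. In [Fabian-Hájek-Vanderwerff96], superreflexivity is derived from the existence of supporting functions whose derivative is Hölder on a whole neighbourhood. The closest result is in [Wang26]. Besides an infinite-dimensional Alexandrov theorem, that paper shows that martingale type 2 characterizes the spaces in which continuous concave functions have proximal subgradients. The case $\omega(t)=t^2$ of Theorem 5.1 should therefore be credited to it.

The operator $T$ above is modelled on the martingale renorming of [Pisier75]. We also borrow three ideas from viscosity solutions: Perron's method [Ishii87], convexification of supersolutions [Alvarez-Lasry-Lions97], and the transfer of supports through an infimal convolution [Crandall-Ishii-Lions92].

## 2. Convex functions, norms and a variational principle

If $u\ge0$ is convex and $\ell$-Lipschitz, expanding the squares gives
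$$\rho_{u^2}(x,t)\le2u(x)\rho_u(x,t)+2\ell^2t^2.\tag{2.1}$$
The first two lemmas transfer smoothness and roughness from functions to norms.

**Lemma 2.1.** *Let $g$ be even, convex and $1$-Lipschitz, with $\|\cdot\|\le g\le\|\cdot\|+2$. If $\sup_x\rho_g(x,t)=O(\omega(t))$ for a gauge $\omega$, then $X$ is $\omega$-smoothable.*

*Proof.* Put $G=(1+g)^2$ and $N(x)=\inf_{s>0}sG(x/s)$. The function $sG(x/s)$ is jointly convex in $(s,x)$, so $N$ is convex. It is also even and positively homogeneous.

Let $\|x\|=1$. Then $sG(x/s)\ge(s+1)^2/s$ and $G(x)\le16$. Thus $4\le N(x)\le16$, and the infimum is attained at some $s\in[1/16,16]$. So $N$ is an equivalent norm and
$$\rho_N(x,t)\le s\rho_G(x/s,t/s).$$
By (2.1), the right side is $O(\omega(t))$ uniformly in such $x$. □

**Lemma 2.2.** *Let $f$ be convex and $1$-Lipschitz on $X$. There is an equivalent norm $N$ such that, whenever $\|x\|=1$, some $y\in B_X$ satisfies*
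$$\rho_f(y,t/4)\le10\rho_N(x,t)+25t^2\qquad\text{for all }t>0.$$

*Proof.* Put $F(x)=\frac12(f(x)+f(-x))-f(0)+4\|x\|$, so that $4\|x\|\le F(x)\le5\|x\|$. Define
$$P(x)=\sup_{s>0}s^{-2}\big(F(sx)-1\big).$$
This function is even, convex and $2$-homogeneous. For $\|x\|=1$, the expression under the supremum lies between $(4s-1)/s^2$ and $(5s-1)/s^2$. Hence $4\le P(x)\le25/4$, and the supremum is attained at some $s\in[1/4,1]$.

So $N=\sqrt P$ is a norm with $2\|\cdot\|\le N\le\frac52\|\cdot\|$. With $y=sx$, (2.1) gives
$$\tfrac12\rho_f(y,t/4)\le s^{-2}\rho_F(sx,st)\le\rho_P(x,t)\le5\rho_N(x,t)+\tfrac{25}2t^2.\qquad\square$$

**Lemma 2.3.** *Let $\omega$ be a gauge, and suppose that $\sup_{\|x\|=1}\rho_{\|\cdot\|}(x,t)=O(\omega(t))$. Then there is $K\ge1$ such that $\rho_{\|\cdot\|^2}(x,t)\le K\omega(t)$ for $x\in B_X$ and $0<t\le1$. If $\omega(t)=t^p$, we may also require that*
$$\rho_{\|\cdot\|^p}(x,t)\le Kt^p\qquad\text{for all }x\in X,\ t>0.\tag{2.2}$$

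*Proof.* Both estimates are immediate when $t\ge\|x\|$, so let $t<\|x\|$. Choose $A$ with $\rho_{\|\cdot\|}(z,s)\le A\omega(s)$ for $\|z\|=1$ and $s\le1$. For $x\in B_X$, (2.1) gives
$$\rho_{\|\cdot\|^2}(x,t)\le2A\|x\|^2\omega(t/\|x\|)+2t^2\le2A\omega(t)+2t^2 .$$
In (2.2) we may assume $\|x\|=1$, by homogeneity. The inequality $(1+d)^p\le1+pd+d^2$, valid for $d\ge-1$, then gives the bound $pAt^p+2t^2$. □

We use the principle of [Borwein-Preiss87] in the following form; see [Borwein-Zhu05, Theorem 2.5.3].

**(BP)** *Let $F:X\to(-\infty,+\infty]$ be lsc and bounded below, let $p>1$ and $\kappa,\lambda>0$, and let $F(z)<\inf F+\kappa\lambda^p$. Then there are $y\in X$ and a function*
$$\Theta=\sum_{i\ge1}\mu_i\|\cdot-z_i\|^p,\qquad\mu_i\ge0,\quad\sum\mu_i=1,\quad z_1=z,\quad\|z_i-y\|\le\lambda,$$
*such that $F(y)\le F(z)$ and $F+\kappa\Theta$ attains its minimum at $y$.*

When we apply (BP) on a closed ball, the function is extended by $+\infty$ outside the ball.

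## 3. An obstacle problem associated with the remainder $o(t^p)$

In this section and the next, $1<p<2$ and the norm of $X$ satisfies (2.2).

A *test function* is a continuous convex $\varphi:X\to\mathbb R$ for which
$$[\varphi]:=\sup_{x\in X,\ t>0}\rho_\varphi(x,t)/t^p$$
is finite. This quantity is subadditive, positively homogeneous and translation invariant, and it vanishes on affine functions. The functions $\Theta$ in (BP) satisfy $[\Theta]\le K$.

Let $U\subset X$ be open and $c\in\mathbb R$. An lsc function $f:U\to(-\infty,+\infty]$ is *$c$-resistant* if there is no test function $\varphi$ with $[\varphi]<c$ such that $f+\varphi$ has a finite local minimum at a point of $U$. The condition is void for $c\le0$.

**Lemma 3.1.** *If an lsc function $f:U\to(-\infty,+\infty]$ is the pointwise infimum of a family of $c$-resistant functions on $U$, then $f$ is $c$-resistant.*

*Proof.* Suppose that $[\varphi]<c$ and that $f+\varphi$ attains at $x$ a finite minimum over $B(x,2\lambda)\subset U$. Choose $\kappa>0$ with $[\varphi]+\kappa K<c$. Choose a member $\tilde f$ of the family with $\tilde f(x)<f(x)+\kappa\lambda^p$.

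Since $\tilde f\ge f$, we can apply (BP) to $\tilde f+\varphi$ on $B(x,2\lambda)$, with $z=x$. We find that $\tilde f+\varphi+\kappa\Theta$ has a finite local minimum at a point of $B(x,\lambda)$. As $[\varphi+\kappa\Theta]<c$, this is impossible. □

The next definition measures the smoothness of a function only through its effect on resistant functions. A continuous $g:X\to\mathbb R$ is *admissible* if $f+\lambda g$ is $(c-\lambda)$-resistant whenever $\lambda>0$, $c\in\mathbb R$, and $f$ is $c$-resistant on some open set. Admissible functions have four properties.

**(A1)** Every test function $g$ with $[g]\le1$ is admissible.

**(A2)** Admissibility is preserved by translating the argument, by adding constants, and by taking finite convex combinations.

**(A3)** A continuous real-valued pointwise infimum of admissible functions is admissible.

**(A4)** Let $g$ be continuous. Suppose that for every $x$ there is an admissible $g_x$ with $g_x(x)=g(x)$ and $g_x\ge g$ near $x$. Then $g$ is admissible.

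Property (A1) follows from the subadditivity of $[\cdot]$. For (A2), note that translates of resistant functions are resistant, and add the terms of a convex combination one at a time. Property (A3) follows from Lemma 3.1. For (A4), a local minimum of $f+\lambda g+\varphi$ at $x$ is also a local minimum of $f+\lambda g_x+\varphi$.

**Proposition 3.2.** *Suppose that, for some $c>0$, some open subset of $X$ carries a $c$-resistant function which is finite somewhere. Then $X$ has an equivalent $p$-rough norm.*

*Proof.* After a translation and multiplication by a positive constant, we have a $2$-resistant function $f$ on an open set $U\ni0$, with $f(0)$ finite. Choose $\delta>0$ such that $B(0,\delta)\subset U$ and $f\ge f(0)-1$ on this ball. Put $L=2/\delta$. Our obstacle is $L\|\cdot\|$.

*The obstacle is not admissible.* Apply (BP) to $F=f+L\|\cdot\|$ on $B(0,\delta)$, with $z=0$, $\kappa=1/(2K)$, and $\lambda$ so large that $\kappa\lambda^p>1$. The resulting point satisfies $F(y)\le F(0)$, hence $\|y\|\le\delta/2$. So $f+L\|\cdot\|+\kappa\Theta$ has a finite local minimum, while $[\kappa\Theta]\le1/2$. Thus $f+L\|\cdot\|$ is not $1$-resistant.

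*The least admissible majorant is convex.* Let $\mathcal M$ be the set of admissible functions $g\ge L\|\cdot\|$. Since $p>1$, it contains $K^{-1}\|\cdot\|^p+A$ for large $A$. Put $G=\inf\mathcal M$.

Let $x=\theta x_1+(1-\theta)x_2$ with $0<\theta<1$, and let $g_1,g_2\in\mathcal M$. By (A2) and the convexity of the obstacle, the function
$$\theta g_1(\cdot+x_1-x)+(1-\theta)g_2(\cdot+x_2-x)$$
belongs to $\mathcal M$. Evaluating it at $x$ and taking infima shows that $G$ is convex. Similarly, $g(\cdot+z)+L\|z\|\in\mathcal M$ for all $g\in\mathcal M$ and $z\in X$, so $G$ is $L$-Lipschitz.

By (A3), $G$ is admissible. It therefore differs from the obstacle, and there are $x_0\in X$ and $t_0>0$ with
$$G\ge L\|\cdot\|+t_0^p\quad\text{on }B(x_0,2t_0).\tag{3.1}$$

*The majorant is rough near $x_0$.* With $\varepsilon=1/(3K)$, we claim that
$$\rho_G(x,t)>\varepsilon t^p\qquad\text{for }x\in B(x_0,t_0),\ 0<t\le t_0.\tag{3.2}$$
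Suppose this fails for some $x$ and $t$. Take $a\in\partial G(x)$ and put
$$\varphi(x+h)=G(x)+\langle a,h\rangle+K^{-1}\|h\|^p-\varepsilon t^p .$$
This function is admissible by (A1). By (1.1),
$$\varphi(x+h)\ge G(x+h)+K^{-1}\|h\|^p-2\varepsilon t^p\qquad(\|h\|\le t).$$
So $\varphi>G$ on the boundary of $B(x,t)$. Moreover, $\varphi\ge L\|\cdot\|$ on $B(x,t)$, by (3.1).

Let $\tilde G=\min\{G,\varphi\}$ on $B(x,t)$ and $\tilde G=G$ elsewhere. Near each boundary point of the ball we have $\tilde G=G$. Hence $\tilde G$ is continuous, and (A4) shows that $\tilde G\in\mathcal M$. But $\tilde G(x)=G(x)-\varepsilon t^p<G(x)$. This contradiction proves (3.2).

Finally, apply Lemma 2.2 to the function $y\mapsto G(x_0+t_0y)/(Lt_0)$. By (3.2), and because $t^2=o(t^p)$, the resulting norm is $p$-rough. □

## 4. From one scale to all scales

Assume now, in addition, that $X$ has no equivalent $p$-rough norm. Proposition 3.2 and (1.1) give the following statement.

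**(S)** *Let $m$ be a continuous real function on a nonempty open set $U$, and let $\delta>0$. Then there are $z\in U$ and $b\in X^*$ such that $m(z+h)\ge m(z)+\langle b,h\rangle-\delta\|h\|^p$ for all small $h$.*

We want a single point that works for all $\delta$. The difficulty is that (S) gives no control of the scale at which its inequality starts to hold. An infimal convolution will take care of the intermediate scales.

Call $(x,a)\in X\times X^*$ an *$(\varepsilon,t)$-support* of $f$ if $f(x)$ is finite and
$$f(x+h)\ge f(x)+\langle a,h\rangle-\varepsilon t^p\qquad\text{for }\|h\|\le t .$$
Put $M=16^p$ and $C=4MK$.

**Lemma 4.1.** *Let $(x,a)$ be an $(\varepsilon,t)$-support of $f:X\to(-\infty,+\infty]$, and let $0<\varepsilon'\le\varepsilon$. Then $f$ has an $(\varepsilon',t')$-support $(x',a')$, with $0<t'\le t/4$, such that*

*(i) $\|x'-x\|\le t/4$ and $\|a'-a\|\le C\varepsilon t^{p-1}$;*

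*(ii) $f(x')\le f(x)+\langle a,x'-x\rangle+2\varepsilon t^p$;*

*(iii) $(x',a')$ is a $(C\varepsilon,s)$-support of $f$ for every $s\in[t',3t/4]$.*

*Proof.* Replace $f$ by $y\mapsto(f(x+ty)-f(x)-t\langle a,y\rangle)/(\varepsilon t^p)$, and $\varepsilon'$ by $\varepsilon'/\varepsilon$. We may thus assume that $x=0$, $a=0$, $t=\varepsilon=1$, $f(0)=0$, and $f\ge-1$ on $B_X$. The function
$$m(z)=\inf_{y\in B_X}\big(f(y)+M\|y-z\|^p\big)$$
is real-valued and locally Lipschitz, and $m(z)\le M\|z\|^p$.

Put $\delta=\varepsilon'/2$. By (S) there are $z$ with $\|z\|<1/16$, $b\in X^*$ and $\sigma\in(0,1/4]$ such that
$$m(z+h)\ge m(z)+\langle b,h\rangle-\delta\sigma^p\qquad(\|h\|\le\sigma).\tag{4.1}$$
Choose $y\in B_X$ with
$$f(y)+M\|y-z\|^p\le m(z)+\delta\sigma^p.\tag{4.2}$$
The right side is at most $2$. Hence $f(y)\le2$ and $\|y-z\|\le3/16$, so $\|y\|\le1/4$. We show that $x'=y$, $a'=b$, $t'=\sigma$ have the required properties.

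For $\|h\|\le\sigma$, (4.1) and (4.2) give
$$f(y+h)\ge m(z+h)-M\|y-z\|^p\ge f(y)+\langle b,h\rangle-2\delta\sigma^p .$$
So $(y,b)$ is an $(\varepsilon',\sigma)$-support.

Let $w$ be a subgradient of $M\|\cdot\|^p$ at $y-z$. Then $\|w\|\le2M$. By (1.1), (2.2) and (4.2),
$$m(z+h)\le f(y)+M\|y-z-h\|^p\le m(z)+\delta\sigma^p-\langle w,h\rangle+MK\|h\|^p .$$
Comparing this with (4.1), we obtain
$$\|b+w\|\le(1+MK)\sigma^{p-1}.$$
In particular $\|b\|\le C$. This proves (i) and (ii).

Finally, let $\sigma\le s\le3/4$ and $\|h\|\le s$. Then $y+h\in B_X$, and
$$\begin{aligned}f(y+h)&\ge m(z)-M\|y-z+h\|^p\\&\ge f(y)-\delta\sigma^p-\langle w,h\rangle-MKs^p\\&\ge f(y)+\langle b,h\rangle-(2+2MK)s^p .\end{aligned}$$
This proves (iii). □

**Proposition 4.2.** *Let $(x,a)$ be an $(\varepsilon,t)$-support of an lsc function $f:X\to(-\infty,+\infty]$. Then there are $y\in X$ and $y^*\in\partial_{o(t^p)}f(y)$ with*
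$$\|y-x\|\le t/3,\qquad\|y^*-a\|\le2C\varepsilon t^{p-1},\qquad|f(y)-f(x)-\langle a,y-x\rangle|\le2C\varepsilon t^p .$$

*Proof.* Put $\varepsilon_n=2^{-n}\varepsilon$ and $(x_0,a_0,t_0)=(x,a,t)$. Repeated use of Lemma 4.1 gives $(\varepsilon_n,t_n)$-supports $(x_n,a_n)$ with $t_{n+1}\le t_n/4$. By (i), for $k\ge n$,
$$\|x_k-x_n\|\le t_n/3,\qquad\|a_k-a_n\|\le2C\varepsilon_nt_n^{p-1}.\tag{4.3}$$
So $x_k\to y$ and $a_k\to y^*$, and the limits satisfy the same bounds.

By (i) and (ii), for $k\ge n$,
$$f(x_{k+1})-f(x_k)-\langle a_n,x_{k+1}-x_k\rangle\le2\varepsilon_kt_k^p+\|a_k-a_n\|\,t_k/4 .$$
The sum of the right sides over $k\ge n$ is at most $(4+2C/3)\varepsilon_nt_n^p$. Lower semicontinuity therefore yields
$$f(y)\le f(x_n)+\langle a_n,y-x_n\rangle+2C\varepsilon_nt_n^p.\tag{4.4}$$
The three asserted estimates follow from (4.3) and (4.4) with $n=0$, together with the support inequality at $x$.

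It remains to estimate the remainder at $y$. Let $0<\|h\|\le t_0/2$. Choose $n\ge1$ with $t_n/2<\|h\|\le t_{n-1}/2$, and put $s=\|h\|+t_n/2$. Then
$$\|y+h-x_n\|\le s,\qquad t_n\le s\le3t_{n-1}/4,\qquad s\le2\|h\| .$$
Using (iii), then (4.4), and then (4.3), we get
$$\begin{aligned}f(y+h)&\ge f(x_n)+\langle a_n,y+h-x_n\rangle-2C\varepsilon_ns^p\\&\ge f(y)+\langle a_n,h\rangle-4C\varepsilon_ns^p\\&\ge f(y)+\langle y^*,h\rangle-24C\varepsilon_n\|h\|^p .\end{aligned}$$
Since $n\to\infty$ as $h\to0$, the remainder is $o(\|h\|^p)$. □

## 5. Main results

We use two known facts about an Asplund space, and in particular about a reflexive one. First, $\partial_F$ obeys the fuzzy sum rule. Second, every proper lsc function has Fréchet subgradients on a dense subset of its domain. See [Fabian89] and [Mordukhovich06, Chapter 2].

**Theorem 5.1.** *For a Banach space $X$ and a gauge $\omega$, the following assertions are equivalent.*

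*(a) $\partial_{O(\omega)}$ obeys the fuzzy sum rule on $X$.*

*(b) For every proper lsc function $f$ on $X$, the set $\partial_{O(\omega)}f(x)$ is nonempty for all $x$ in a dense subset of the domain of $f$.*

*(c) Every equivalent norm $N$ has a point $x$ with $\rho_N(x,t)=O(\omega(t))$.*

*(d) $X$ is $\omega$-smoothable.*

*Proof.* To obtain (c), apply (a) to $f_1=N$ and $f_2=-N$, or apply (b) to $-N$. The point in (c) is necessarily nonzero, and by homogeneity it may be taken on the unit sphere.

(c)⇒(d). We claim that, for some $n$, the assumption of Proposition 1.2 holds with $\tau=1/n$ and $r=n2^n\omega$, where $r(0)=0$. Suppose not. Then for each $n$ there is a convex $1$-Lipschitz function $f_n$, with $f_n(0)=0$, such that every $y\in B_X$ admits $t\in(0,1/n]$ with
$$\rho_{f_n}(y,t)>n2^n\omega(t).$$
The function $f=\sum_{n\ge1}2^{-n}f_n$ satisfies $\limsup_{t\downarrow0}\rho_f(y,t)/\omega(t)=\infty$ at every $y\in B_X$. Lemma 2.2 then produces a norm violating (c). This proves the claim. Proposition 1.2 and Lemma 2.1 now give (d).

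(d)⇒(a), (b). The space is uniformly smoothable, hence reflexive. By the two facts quoted above, it suffices to prove the following for $\mathcal K=O(\omega)$.

**(D)** *If $f$ is lsc and $x^*\in\partial_Ff(x)$, then $(x,f(x),x^*)$ is a norm limit of triples $(y,f(y),y^*)$ with $y^*\in\partial_{\mathcal K}f(y)$.*

We use a norm as in Lemma 2.3, and we may assume that $x=0$, $f(0)=0$ and $x^*=0$. Let $\eta>0$. For all small $\lambda\in(0,1)$ we have $f\ge-\eta\lambda$ on $B(0,2\lambda)$. Apply (BP) on this ball, with exponent $2$, $z=0$ and $\kappa=2\eta/\lambda$.

We get $\|y\|\le\lambda$ and $-\eta\lambda\le f(y)\le0$. Take $y^*\in-\kappa\,\partial\Theta(y)$. Then $\|y^*\|\le2\kappa\lambda=4\eta$. By (1.1) and Lemma 2.3, $y^*\in\partial_{O(\omega)}f(y)$. □

We now come to the principal theorem.

**Theorem 5.2.** *For a Banach space $X$ and $1<p<2$, the following assertions are equivalent.*

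*(a) $\partial_{o(t^p)}$ obeys the fuzzy sum rule on $X$.*

*(b) For every proper lsc function $f$ on $X$, the set $\partial_{o(t^p)}f(x)$ is nonempty for all $x$ in a dense subset of the domain of $f$.*

*(c) Every equivalent norm $N$ has a point $x$ with $\rho_N(x,t)=o(t^p)$.*

*(d) $X$ is $p$-smoothable and has no equivalent $p$-rough norm.*

*Under these conditions, (D) holds for $\mathcal K=o(t^p)$.*

*Proof.* Each of (a) and (b) implies (c), as before. Condition (c) excludes $p$-rough norms, and by Theorem 5.1 it implies $p$-smoothability. So (c) implies (d).

Assume (d), and renorm $X$ so that (2.2) holds. Let $f$ be lsc, $x^*\in\partial_Ff(x)$ and $\eta>0$. For every small $t>0$, the pair $(x,x^*)$ is an $(\eta t^{1-p},t)$-support of $f$. Proposition 4.2 gives $y$ and $y^*\in\partial_{o(t^p)}f(y)$ with
$$\|y-x\|\le t/3,\qquad\|y^*-x^*\|\le2C\eta,\qquad|f(y)-f(x)|\le(\|x^*\|+2C\eta)t .$$
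This proves (D). Since $X$ is reflexive, (a) and (b) follow. □

We call these spaces *Asplund spaces of order $p$*.

Every superreflexive space is $p$-smoothable for some $p>1$ [Pisier75]. By Theorem 5.1, one remainder then serves for the whole sum rule, up to multiplicative constants. All other spaces are at the opposite extreme.

**Theorem 5.3.** *Let $X$ be non-superreflexive, and let $0\le r(t)=o(t)$. Then there are an equivalent norm $N$ and $\tau_0>0$ such that*
$$\rho_N(x,t)\ge r(t)\qquad\text{whenever }\|x\|=1,\ 0<t\le\tau_0 .$$

*Proof.* By [James72], there is $\varepsilon>0$ such that $B_{X^*}$ contains dyadic trees of every finite height with the following property: each nonterminal node $a$ is the midpoint of its two successors $b,c$, and $\|b-c\|\ge2\varepsilon$.

We claim that for each $\tau>0$ there is a convex $1$-Lipschitz function $f_\tau$, with $f_\tau(0)=0$, such that $\rho_{f_\tau}(y,\tau)>\varepsilon\tau$ for all $y\in B_X$. Otherwise Proposition 1.2 applies on $[0,\tau]$ with the remainder $\varepsilon t$. Let $g$ be the function it provides. The Fenchel conjugate $g^*$ takes values in $[-2,0]$ on $B_{X^*}$. For nodes $a,b,c$ as above, $x\in X$ and $\|h\|\le\tau$,
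$$\begin{aligned}g^*(b)+g^*(c)&\ge\langle b,x+h\rangle+\langle c,x-h\rangle-g(x+h)-g(x-h)\\&\ge2(\langle a,x\rangle-g(x))+\langle b-c,h\rangle-\varepsilon\tau .\end{aligned}$$
Taking suprema gives $g^*(b)+g^*(c)\ge2g^*(a)+\varepsilon\tau$. Along some branch, $g^*$ therefore increases by at least $\varepsilon\tau/2$ at each step. This is impossible in a sufficiently tall tree, and the claim follows.

Put $\tilde r(s)=10r(4s)+400s^2$. Choose $\tau_n\downarrow0$ such that $\tilde r(s)\le2^{-n-1}\varepsilon s$ for $s\le\tau_n$, and let $f=\sum_{n\ge1}2^{-n}f_{\tau_n}$. For $y\in B_X$ and $\tau_{n+1}\le s\le\tau_n$,
$$\rho_f(y,s)\ge2^{-n-1}\rho_{f_{\tau_{n+1}}}(y,s)\ge2^{-n-1}\varepsilon s\ge\tilde r(s).$$
Lemma 2.2 now gives $N$, with $\tau_0=4\tau_1$. □

Thus, on a non-superreflexive Asplund space, arbitrarily slowly decaying remainders are needed, even for the concave functions $-N$.

The remaining statements describe Asplund spaces of order $p$, where $1<p<2$. Recall that a family of closed separable subspaces is *rich* if it is cofinal and stable under closures of increasing countable unions. The intersection of two rich families is rich; see [Borwein-Moors00] and [Fabian-Ioffe15, Proposition 1.2].

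**Corollary 5.4.** *Every nonzero closed subspace of an Asplund space of order $p$ is Asplund of order $p$. Conversely, $X$ is Asplund of order $p$ if all nonzero members of some rich family of its subspaces are.*

*Proof.* Condition (b) of Theorem 5.2 passes to a closed subspace: extend the function by $+\infty$ and restrict its subgradients.

For the converse, let $N$ be an equivalent norm. Let $\mathcal R_N$ consist of the closed separable subspaces $Y$ such that
$$\rho_{N|_Y}(x,t)=\rho_N(x,t)\qquad(x\in Y,\ t>0).$$
Both sides are Lipschitz in $(x,t)$, with a constant independent of $Y$. Hence $\mathcal R_N$ is stable under closures of increasing countable unions.

To see that it is cofinal, start with any countable $\mathbb Q$-linear subspace. For each of its points $x$ and each rational $t>0$, add a maximizing sequence for $\rho_N(x,t)$. Take the rational span and repeat this countably many times. The closure of the union belongs to $\mathcal R_N$.

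So $\mathcal R_N$ is rich, and it shares a nonzero member $Y$ with the given family. A point satisfying (c) for $N|_Y$ satisfies (c) for $N$. □

Roughness of order $p<2$ cannot be confined to finitely many directions. To make this precise, put
$$\bar\rho_g(x,t)=\inf_Y\ \sup\{D_hg(x):\ h\in Y,\ \|h\|\le t\},$$
where $Y$ runs over the closed subspaces of finite codimension.

**Corollary 5.5.** *Let $X$ be $p$-smoothable. Suppose there is a continuous $g:X\to[0,\infty)$ such that $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and $\bar\rho_g(x,t)=o(t^p)$ at each $x$. Then $X$ is Asplund of order $p$.*

*Proof.* Assume (2.2), and suppose that $N$ is a $p$-rough norm. Choose $R$ such that $g(x)-N(x)\le g(0)$ implies $\|x\|\le R$. By homogeneity, there is $c>0$ with
$$\liminf_{s\downarrow0}\rho_N(v,s)/s^p\ge c\qquad(\|v\|\le R+1).\tag{5.1}$$
Fix $0<\varepsilon<c/(48K)$.

Apply (BP) to $g-N$, with $z=0$, $\kappa=\varepsilon/(2K)$ and $\lambda$ large. The resulting point $x$ satisfies $\|x\|\le R$ and
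$$D_hN(x)\le D_hg(x)+\tfrac\varepsilon2\|h\|^p\qquad(h\in X).$$
So there are $t\in(0,1]$ and a closed subspace $Y$ of finite codimension such that $D_hN(x)\le\varepsilon t^p$ for $h\in Y\cap tB_X$.

Take $a\in\partial N(x)$ and put $u(h)=N(x+h)-N(x)-\langle a,h\rangle$. Since $X/Y$ is finite-dimensional, there is a continuous quadratic form $Q\ge\operatorname{dist}(\cdot,Y)^2$. For $\|h\|\le t/2$, the distances from $h$ to $Y$ and to $Y\cap tB_X$ coincide. Hence, for a sufficiently large $A$,
$$u(h)\le\varepsilon t^p+\operatorname{Lip}(u)\operatorname{dist}(h,Y)\le2\varepsilon t^p+AQ(h)\qquad(\|h\|\le t/2).$$

Now apply (BP) to $AQ-u$ on $B(0,t/2)$, with $z=0$, $\lambda=t/4$ and $\kappa=48\varepsilon$. The resulting point $y$ is interior to this ball, so
$$\rho_N(x+y,s)\le O(s^2)+48K\varepsilon s^p .$$
Since $p<2$, this contradicts (5.1). Thus condition (d) of Theorem 5.2 holds. □

By a classical theorem of James, a space with an unconditional basis is Asplund exactly when it contains no copy of $\ell_1$. Here is a counterpart of order $p$.

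**Corollary 5.6.** *Let $X$ be $p$-smoothable and have a $1$-unconditional basis which is $p$-convex with constant $1$. Then $X$ is Asplund of order $p$ if and only if it contains no isomorphic copy of $\ell_p$.*

*Proof.* Testing with distant unit vectors shows that the norm of $\ell_p$ satisfies
$$\rho_{\|\cdot\|}(x,t)\ge2\big((1+t^p)^{1/p}-1\big)\qquad(\|x\|=1).$$
This norm is therefore $p$-rough, and necessity follows from Corollary 5.4.

For sufficiency, regard $X$ as a sequence space. Let $E=\{u:|u|^{1/p}\in X\}$, with the norm $\big\||u|^{1/p}\big\|^p$. By $p$-convexity, $E$ is a Banach space with a $1$-unconditional basis.

If this basis were not shrinking, James's theorem would give a block sequence $(u_j)$ equivalent to the basis of $\ell_1$; see [Lindenstrauss-Tzafriri, I, Section 1.c]. Then $(|u_j|^{1/p})$ would span a copy of $\ell_p$ in $X$. So the basis is shrinking. In particular $E^*$ is separable, and $E$ has an equivalent Fréchet smooth norm [Deville-Godefroy-Zizler93, Chapter II]. Let $\Phi$ be the square of that norm, and put $g(x)=\Phi(|x|^p)$.

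The function $g$ is comparable to $\|x\|^{2p}$. It is continuous, because for every $\eta>0$ there is a scalar inequality $\big||\alpha|^p-|\beta|^p\big|\le\eta|\alpha|^p+C_\eta|\alpha-\beta|^p$.

Fix $x$ and $t$. Suppose that $h$ is supported beyond the $n$-th coordinate and $\|h\|\le t$. Then $k=|x+h|^p-|x|^p$ is also supported there, and $\|k\|_E\le2t^p$ once $n$ is large. We have
$$g(x+h)-g(x)=\langle\Phi'(|x|^p),k\rangle+o(\|k\|_E).$$
As the basis is shrinking, the first term tends to $0$ as $n\to\infty$, uniformly in such $h$. Hence $\bar\rho_g(x,t)=o(t^p)$, and Corollary 5.5 applies. □

**Example 5.7.** The space $X=(\sum_n\ell_p^n)_{\ell_2}$ is $p$-convex and $2$-concave, hence $p$-smoothable [Lindenstrauss-Tzafriri, II, Theorem 1.f.1]. Taking tails of the sum as the subspaces $Y$, we see that $g=\|\cdot\|^2$ satisfies $\bar\rho_g(x,t)\le2t^2$. So $X$ is Asplund of order $p$.

An ultrapower of $X$ contains $\ell_p$, and so is not Asplund of order $p$. It follows that no equivalent norm on $X$ has modulus of smoothness $o(t^p)$. Indeed, such a norm would pass to the ultrapower, where its square would satisfy the hypothesis of Corollary 5.5. By Theorem 5.1, the sum rule on $X$ thus fails for $O(\omega)$ for every gauge $\omega=o(t^p)$, although it holds for the class $o(t^p)$.

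**Remark 5.8.** Sections 3 and 4 use the homogeneity of $t^p$, and we make no claim about $o(\omega)$ for other gauges. We also do not know whether every separable Asplund space of order $p$ has an equivalent norm with remainder $o(t^p)$ at every nonzero point.

## References

[Alvarez-Lasry-Lions97] O. Alvarez, J.-M. Lasry, P.-L. Lions, *Convex viscosity solutions and state constraints*, J. Math. Pures Appl. **76** (1997), 265–288.

[Borwein-Moors00] J.M. Borwein, W.B. Moors, *Separable determination of integrability and minimality of the Clarke subdifferential mapping*, Proc. Amer. Math. Soc. **128** (2000), 215–221.

[Borwein-Preiss87] J.M. Borwein, D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.

[Borwein-Zhu05] J.M. Borwein, Q.J. Zhu, *Techniques of Variational Analysis*, Springer, 2005.

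[Crandall-Ishii-Lions92] M.G. Crandall, H. Ishii, P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc. **27** (1992), 1–67.

[Deville-Godefroy-Zizler93] R. Deville, G. Godefroy, V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[Fabian85] M. Fabian, *Lipschitz smooth points of convex functions and isomorphic characterizations of Hilbert spaces*, Proc. London Math. Soc. (3) **51** (1985), 113–126.

[Fabian89] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolinae Math. Phys. **30** (1989), 51–56.

[Fabian-Hájek-Vanderwerff96] M. Fabian, P. Hájek, J. Vanderwerff, *On smooth variational principles in Banach spaces*, J. Math. Anal. Appl. **197** (1996), 153–172.

[Fabian-Ioffe15] M. Fabian, A. Ioffe, *Separable reductions and rich families in theory of Fréchet subdifferentials*, Preprint 83-2015, Institute of Mathematics, Czech Academy of Sciences, 2015.

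[Ishii87] H. Ishii, *Perron's method for Hamilton–Jacobi equations*, Duke Math. J. **55** (1987), 369–384.

[James72] R.C. James, *Some self-dual properties of normed linear spaces*, Ann. of Math. Studies **69** (1972), 159–175.

[Leach-Whitfield72] E.B. Leach, J.H.M. Whitfield, *Differentiable functions and rough norms on Banach spaces*, Proc. Amer. Math. Soc. **33** (1972), 120–126.

[Lindenstrauss-Tzafriri] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces I, II*, Springer, 1977, 1979.

[Mordukhovich06] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, 2006.

[Pisier75] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), 326–350.

[Wang26] Z. Wang, *Second-order differentiability of convex functions in infinite dimensions*, arXiv:2612.00623, 2026.
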